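# CLEISTHENES: The Communication Cost of Byzantine-resilient Training with Inexact Redundant Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant gradients protect distributed training against Byzantine nodes and can also shorten the messages. SOLON tolerates $s$ adversaries at compression ratio $r_c$ with redundancy $r=2s+r_c$, provided that honest replicas of a gradient are identical. We determine how far this guarantee extends when each replica is only within $\varepsilon$ of the true gradient in every coordinate. For replicas in $[0,1]^d$ and output error $\varepsilon+\delta$, the optimal number of bits per node and coordinate, over all encoders, is

$$\frac1{r-2s}\log_2\frac1{2(\varepsilon+\delta)}+\frac{2s+1}{r}\Big(\log_2\big(1+\tfrac\varepsilon\delta\big)\pm O(1)\Big).$$

Thus digits above the noise level can be coded, while digits below it cost as much as $(2s+1)$-fold replication. An explicit scheme, CLEISTHENES, attains this bound. A topological argument shows that the cost is also discontinuous at $\varepsilon=0$ when $s$ and $r-2s$ are large and comparable. For $s\ge r^{2/3}$ we determine the surcharge for inexact replicas up to constant factors at every noise level.

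## 1 Introduction

A parameter server (PS) can defend against Byzantine compute nodes by assigning each gradient to several of them. DRACO [2] uses $2s+1$ replicas to tolerate $s$ adversaries. SOLON, due to Chen, Chen, Wang, Davidson and Dobriban [1], adds compression. It has $r$ replicas send different symbols of one Reed–Solomon codeword, which shortens each message by the factor $r_c=r-2s$. This is optimal among the encoders that [1] calls regular. Some restriction is needed there, because one real number can encode a whole vector.

The symbols form a codeword only if all honest nodes encode the same vector. Floating-point addition is not associative, so two honest nodes with different hardware or summation orders can obtain slightly different gradients. Replication handles this by taking a median. A compressed message mixes many coordinates, and with them many small discrepancies.

This raises the question: ***how much of the additive trade-off $r=2s+r_c$ survives when honest replicas disagree slightly?***

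We count bits, which lets us allow nonlinear and discontinuous encoders. Suppose that a fraction $\eta$ of the required digits lies below the level at which replicas disagree. We show that in the high-precision limit the best compression ratio satisfies

$$\frac1{r_c}=\frac{1-\eta}{r-2s}+\frac{\eta\,(2s+1)}{r}. \tag{1}$$

At $\eta=0$ this is the trade-off of [1]. For $\eta>0$ it forces $r\ge\eta(2s+1)r_c$, so the redundancy must grow with the *product* of $s$ and $r_c$. Asking only for digits above the noise level reduces the penalty, but does not remove it.

**Example.** The main experiments of [1] use $s=5$ and $r=20$. With identical replicas, 32-bit fixed-point gradients cost $3.2$ bits per node and coordinate. Now let honest replicas differ by up to 15 units in the last place, and require that coding add no error beyond rounding. Then every scheme needs more than $4.99$ bits. CLEISTHENES uses fewer than $5.8$, while replication with medians uses $17.6$.

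**Contributions.**

1. A lower bound for all allocations and encoders, showing that noisy digits cost as much as replication (Theorem 4).
2. A second lower bound that does not vanish as the noise tends to zero (Theorem 5).
3. An explicit, efficiently decodable scheme within $5(2s+1)/r$ bits per coordinate of the optimum for one group of replicas (Theorem 7).
4. A scheme for small noise that matches both lower bounds up to constants when $s\ge r^{2/3}$ (Theorem 8).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 evaluates the bounds.

## 2 Related work

Gradient coding was introduced for stragglers in [3], extended to compressed messages in [4], and applied to Byzantine nodes in [1, 2]. Recent work lowers the redundancy through interaction and computation at the PS [5, 6]. These exact-recovery results assume identical honest replicas. Other work studies the conditioning of real linear codes [7, 8], or combines particular gradient codes with lossy compressors [9, 10]. Our lower bounds apply whatever code and compressor are used.

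The closest information-theoretic models are robust distributed source coding [11] and the Byzantine CEO problem [12]. They have random observation noise and average distortion, whereas both are worst-case here. CEO converses split a rate into information about the source and information about the noise [13]. The counting step in our proof of Theorem 4 is a worst-case version of that split.

Vander Woude et al. [14] bound the number of cells of a bounded-diameter partition that can meet a small cube, using volume and Sperner-type arguments. In our problem the cells of a single encoder may have large diameter, and only intersections of cells from $r-2s$ encoders are constrained. The proof of Theorem 5 is also related in spirit to discrete length–volume inequalities [15].

Our constructions use two known devices. Sending residues to a party that knows a nearby value is standard, and appears in distributed mean estimation [16]. Shifting a grid before rounding is used by Saks and Zhou [17]. To our knowledge, the trade-off (1), the discontinuity and the matching bounds are new.

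## 3 CLEISTHENES

We first set up the model, then state the lower bounds, and finally give the schemes that meet them. All proofs appear in Appendix A.

### 3.1 Preliminaries

**Basic notations.** Logarithms are base 2, $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$th unit vector. Fix integers $s\ge0$ and $r\ge2s+1$, a noise level $\varepsilon\ge0$ and a tolerance $\delta>0$. Put

$$k=r-2s,\qquad \theta=\frac{2s+1}{r},\qquad u=\frac\varepsilon\delta,\qquad \Delta=\varepsilon+\delta .$$

Then $1/k\le\theta\le1$. We assume throughout that $\Delta\le1/8$.

**Distributed learning.** As in [1], there are $P$ nodes and $P$ gradients $g_1,\dots,g_P\in\mathbb R^d$, and the PS wants their sum. Up to $s$ nodes send arbitrary messages, chosen with full knowledge of the system. An honest node assigned to $g_i$ obtains its own *replica* $x\in[0,1]^d$, with $\|x-g_i\|\le\varepsilon$.

### 3.2 Framework

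A mechanism $(\mathbf A,E,D)$ consists of an allocation matrix, encoders and a decoder. Its redundancy ratio $r$ is the average number of nodes per gradient. The encoder $E_j$ is any Borel map from the replicas of node $j$ to $\{0,1\}^m$.

**Definition 1.** A mechanism is *$(\varepsilon,\delta)$-accurate* if its output is within $P\varepsilon+\delta$ of $\sum_i g_i$, for all gradients, all replicas and all attacks by at most $s$ nodes.

The term $P\varepsilon$ is unavoidable even with unlimited communication, so $\delta$ is the error due to coding. One uncompressed gradient at this precision takes $d\log\frac1{2\delta}$ bits. The compression ratio is this number divided by $m$.

**Definition 2.** An *$(\varepsilon,\delta)$ block scheme* has $r$ nodes, each holding a replica of one vector $g$. Its output must be within $\Delta$ of $g$, for all $g$, all replicas and all attacks by at most $s$ nodes. Let $\rho(\varepsilon,\delta)$ be the infimum of $m/d$ over all $d$ and all such schemes.

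Schemes can be concatenated, so $\rho$ is also the limit of the optimal $m/d$ as $d\to\infty$. It suffices to study block schemes.

**Lemma 1.**

(a) Every $(\varepsilon,\delta)$-accurate mechanism with redundancy ratio $r$ yields an $(\varepsilon,\delta)$ block scheme, by fixing the replicas of all gradients but one.

(b) If $r$ divides $P$, every $(\varepsilon,\delta/P)$ block scheme yields an $(\varepsilon,\delta)$-accurate mechanism with redundancy ratio $r$ and the same $m$.

We measure the cost of noise by the *surcharge*

$$\xi=\rho(\varepsilon,\delta)-\frac1k\log\frac1{2\Delta}.$$

For $\varepsilon=0$, quantizing to $\lceil1/(2\delta)\rceil$ levels and applying a Reed–Solomon code gives $\xi\le1/k$. This is the finite-precision form of SOLON.

### 3.3 Encoding and decoding functions

What must the encoders distinguish? In a block scheme, the messages that an honest node $j$ may send for $g$ form the set

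$$N_j(g)=\{E_j(x):x\in[0,1]^d,\ \|x-g\|\le\varepsilon\}.$$

**Lemma 2.** If $\|g-g'\|>2\Delta$, then $N_j(g)\cap N_j(g')=\emptyset$ for at least $2s+1$ nodes $j$.

We begin with the accounting of [1], where a message consists of $d_c=d/r_c$ real numbers. An encoder is *regular* if each of these numbers depends on each input gradient through one fixed linear functional. Lemmas 1(a) and 2 hold for any message alphabet.

**Theorem 3.** Let $\varepsilon>0$. An $(\varepsilon,\delta)$-accurate mechanism with regular encoders that send $d/r_c$ real numbers satisfies

$$r\ \ge\ (2s+1)\,r_c\cdot\frac{\varepsilon}{\varepsilon+\delta}.$$

So a regular encoder that barely amplifies the noise does little better than replication, however small the noise is. We now turn to general encoders.

**Communication bound.** Write $1+u=2^T(1+\lambda)$ with $T$ an integer and $0\le\lambda<1$, and set $\psi(u)=T+\lambda$. The function $\psi$ is continuous and equals $u$ on $[0,1]$. It is at least both $\ln(1+u)$ and $\log(1+u)-0.09$.

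**Theorem 4.** Every $(\varepsilon,\delta)$ block scheme, in every dimension $d$, satisfies

$$\frac md\ \ge\ \frac1k\log\frac1{2\Delta}+\theta\big(\psi(u)-4\varepsilon\big).$$

The proof follows the number of different messages that a node sends on a growing box of inputs. Roughly doubling one side of the box doubles this number, in geometric mean, at $2s+1$ nodes or more. A version for randomized encoders is given after the proof.

The surcharge in Theorem 4 tends to zero with $\varepsilon$. The next one does not.

**Theorem 5.** Let $\varepsilon>0$ and $k\le n\le r$. Every $(\varepsilon,\delta)$ block scheme satisfies

$$\frac md\ \ge\ \frac1k\log\frac1{2\Delta}+\frac1n\log\frac{n-k+1}{\sqrt n}-\frac4k .$$

If $k\ge2$ and $2s\ge k/\log k$, we may take $n=k+\lceil k/\log k\rceil$. This gives

$$k\,\xi\ \ge\ \tfrac12\log k-\log\log k-O(1)\qquad\text{for every }\varepsilon>0,$$

whereas $k\xi\le1$ at $\varepsilon=0$. Any disagreement at all therefore costs as much as about $\frac12\log k$ extra bits of precision. At fixed precision it lowers the best compression ratio from $\Theta(k)$ to $O(k/\log k)$.

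### 3.4 Optimal Coding Schemes

Can the high digits still be coded at the rate $1/k$? The obstacle is carrying: replicas that differ by one unit can differ in their high digits. We send enough low digits for the PS to undo every carry before it decodes.

**Digit code.** Let $U=\lceil u\rceil$, $L=3U+1$ and $H=\lfloor1/(2\delta L)\rfloor$. Choose a prime $p\in[H+2,\,2H+4]$ and an integer $e$ with $p^e\ge r$. Fix a systematic $[r,k]$ Reed–Solomon code over $\mathbb F_{p^e}$, and identify this field with $\mathbb F_p^e$.

A node quantizes each coordinate $x$ of its replica to $q=\lfloor x/(2\delta)\rfloor$ and writes

$$q=L\,q^{\rm hi}+q^{\rm lo},\qquad 0\le q^{\rm lo}<L,\quad 0\le q^{\rm hi}\le H .$$

The coordinates are divided into *stripes*, each made of $k$ groups of $e$ coordinates. In a stripe the nodes occupy the $r$ code positions, and they rotate by one position from each stripe to the next.

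- Every node encodes its own values $q^{\rm hi}$ and sends the symbol at its position.
- A node at a systematic position also sends $q^{\rm lo}$ for its own group.
- A node at a parity position also sends $q^{\rm lo}$ for the whole stripe.

The $2s+1$ nodes that send $q^{\rm lo}$ for a coordinate are its *witnesses*. A node's code symbol depends only on coordinates that it witnesses. We call this scheme CLEISTHENES.

> **Algorithm 1: Decoder for one stripe.**
>
> 1. For each coordinate, find $a\in\{0,\dots,L-1\}$ such that at least $s+1$ witnesses report a residue in $\{a+U,\dots,a+2U\}$ modulo $L$.
> 2. Lift each reported residue to the unique congruent integer $v\in[a,a+3U]$. Its *carry* is $(v-q^{\rm lo})/L$.
> 3. From each node's code symbol, subtract the symbol obtained by encoding that node's carries.
> 4. Correct $s$ errors in the resulting word. Lift each decoded coordinate to $z\in\{-1,\dots,H\}$.
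> 5. For each coordinate, output $2\delta(Lz+\bar v+\frac12)$, where $\bar v$ is the median of its $2s+1$ lifts.

The next lemma shows that the first two steps align all honest witnesses.

**Lemma 6.** Step 1 always succeeds. For any valid choice of $a$, there is one $z\in\{-1,\dots,H\}$ such that $q=Lz+v$ for every honest witness of the coordinate.

**Theorem 7.** CLEISTHENES is an $(\varepsilon,\delta)$ block scheme. As $d\to\infty$, its rate $m/d$ tends to

$$\frac{\log p}k+\theta\log L\ \le\ \frac1k\log\frac1{2\Delta}+\theta\big(\log(1+u)+4\big).$$

**Hashed code.** When $\varepsilon\ll\delta$, even one residue per witness and coordinate is wasteful. A node can instead round many coordinates on a shifted grid whose boundaries its replica avoids, and send a hash of the result.

**Theorem 8.** If $0<u\le1/2$, then

$$\xi=O\Big(\theta u+\frac{\log(2\theta k)}k\Big).$$

The upper and lower bounds combine as follows. All implied constants are absolute.

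**Corollary 9.** Let $\rho_0=\frac1k\log\frac1{2\Delta}+\theta\log(1+u)$.

(i) For all parameters, $\rho_0-\theta\le\rho(\varepsilon,\delta)\le\rho_0+4\theta$.

(ii) Suppose $r$ divides $P$. The infimum of $m/d$ over all $(\varepsilon,\delta)$-accurate mechanisms with redundancy ratio $r$ lies between $\rho_0-\theta$ and $\rho_0+\theta(4+\log P)$.

(iii) If $\varepsilon>0$ and $s\ge r^{2/3}$, then

$$\xi+\frac1k=\Theta\Big(\theta\log\big(1+\tfrac\varepsilon\delta\big)+\frac{\log 2k}{k}\Big).$$

To obtain (1), fix $P,r,s$ and $\eta\in[0,1)$. Put $2\delta=2^{-b}$ and $\varepsilon=2^{-(1-\eta)b}$ in (ii), and let $b\to\infty$.

## 4 Numerical comparison

We evaluate Theorems 4 and 7 at $s=5$, $r=20$ and $2\delta=2^{-32}$. Here $u$ bounds the difference between two honest replicas, in units of the last place. The entries are rounded values of the formulas, with $p$ replaced by its upper bound $2H+4$.

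| $u$ | Lower bound (bits) | CLEISTHENES (bits) | Upper bound on the compression ratio |
|---|---|---|---|
| 1 | 3.65 | 4.20 | 8.77 |
| 3 | 4.10 | 4.79 | 7.80 |
| 15 | 5.00 | 5.79 | 6.40 |
| 255 | 6.80 | 7.61 | 4.71 |

With identical replicas the compression ratio is 10. At these parameters a noisy bit costs $5.5$ times as much as a clean one.

## 5 Conclusion

The additive trade-off between resilience and compression depends on exact agreement among honest nodes. When replicas are inexact, it governs only the digits above the noise, and the remaining digits obey the multiplicative trade-off of replication. A Reed–Solomon code with replicated residues attains both rates at once.

## Appendix

**Outline.** Appendix A proves the results in the order stated. Appendix B describes their limits.

## A Proofs

### A.1 Proof of Lemma 1

(a) Some gradient $g$ is assigned to at most $r$ nodes. Fix every replica of every other gradient at $0$. Nodes that do not hold $g$ then send known constants.

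The sum of the other true gradients can be any $v$ with $\|v\|\le(P-1)\varepsilon$, and the messages do not depend on $v$. The output is therefore within $P\varepsilon+\delta$ of $g+v$ for every such $v$. Hence it is within $\varepsilon+\delta$ of $g$. If $g$ has fewer than $r$ holders, add idle nodes that the decoder ignores.

(b) Use $P/r$ groups of $r$ nodes, each group holding $r$ gradients. A node averages its replicas. The result lies in $[0,1]^d$ and is within $\varepsilon$ of the group's true average. The PS recovers each group average to within $\varepsilon+\delta/P$, adds the estimates, and multiplies by $r$. ∎

### A.2 Proof of Lemma 2

Suppose instead that $k$ nodes each have a message in $N_j(g)\cap N_j(g')$. Then both $g$ and $g'$ have replicas, so all the sets $N_j(g)$ and $N_j(g')$ are nonempty.

Let those $k$ nodes send their common messages. Let $s$ of the other nodes send messages from $N_j(g)$, and the remaining $s$ send messages from $N_j(g')$. This received word can arise from either $g$ or $g'$ with $s$ adversaries. The output is within $\Delta$ of both, so $\|g-g'\|\le2\Delta$. ∎

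### A.3 Proof of Theorem 3

Apply Lemma 1(a). The message of node $j$ is then a function of $W_jx$, for a matrix $W_j$ with $d_c$ rows. Take $C>\Delta/\varepsilon$ with $(C+1)\varepsilon\le1/2$, which is possible because $\Delta+\varepsilon\le1/4$. Say that node $j$ *pins* coordinate $i$ if the row space of $W_j$ contains a vector $\varphi$ with $\|\varphi\|_1=1$ and $\varphi_i>1/C$.

Suppose $j$ does not pin $i$. By duality of the $\ell_1$ and $\ell_\infty$ norms, some $v\in\ker W_j$ has $\|v-Ce_i\|\le1$. Let $c$ be the center of the unit cube. The points $c\pm\varepsilon v$ are replicas of $c\pm C\varepsilon e_i$, and they give the same message. Since $2C\varepsilon>2\Delta$, Lemma 2 shows that each coordinate is pinned by at least $2s+1$ nodes.

Let $I$ be the set of coordinates pinned by one node, with corresponding vectors $\varphi^{(i)}$. The matrix $(\varphi^{(i)}_l)_{i,l\in I}$ has rank at most $d_c$. Its absolute row sums are at most 1, so its eigenvalues have modulus at most 1. Its trace is at least $|I|/C$, and hence $|I|\le Cd_c$.

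Summing over the nodes gives $(2s+1)d\le rCd_c$. Now let $C\downarrow\Delta/\varepsilon$. ∎

### A.4 Proof of Theorem 4

Let $\phi(t)$ be the distance from $t$ to the nearest even integer, applied to vectors coordinatewise. This map is 1-Lipschitz and 2-periodic. Let $y$ be uniform on $[0,2)^d$, so that $\phi(y+v)$ is uniform on $[0,1]^d$ for every fixed $v$. For finite nonempty $V\subset\mathbb R^d$, define

$$X_j(V)=\{E_j(\phi(v)):v\in V\},\qquad f(V)=\sum_{j=1}^r\mathbb E\log|X_j(y+V)| .$$

The function $f$ is monotone under inclusion and invariant under translation, and $f(\{0\})=0$.

**Lemma 10.** Let $V\subset[0,2\varepsilon]^d$ be finite and nonempty, with its $i$th coordinates in $[0,\tau]$, where $\tau\le2\varepsilon$. Let $\ell>\tau+2\delta$, and let $\lambda\in[0,1]$ be rational. Then some finite nonempty $V'\subset V+[0,\lambda\ell]e_i$ satisfies

$$f(V')\ge f(V)+\lambda(2s+1)(1-2\ell).$$

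*Proof.* We first show that

$$f\big(V\cup(V+\ell e_i)\big)\ge f(V)+(2s+1)(1-2\ell). \tag{2}$$

With probability at least $1-2\ell$, the interval $(y_i,\,y_i+\ell+\tau)$ contains no integer. On this event $\phi(y_i+t)=\phi(y_i)+\omega t$ for $0\le t\le\ell+\tau$, where $\omega=\pm1$. Define $g$ and $g'$ by

$$g_i=\phi(y_i)+\omega(\tau-\varepsilon),\qquad g'_i=\phi(y_i)+\omega(\ell+\varepsilon),\qquad g_l=g'_l=\phi(y_l+\varepsilon)\quad(l\ne i).$$

Every point of $\phi(y+V)$ is a replica of $g$, and every point of $\phi(y+V+\ell e_i)$ is a replica of $g'$. Moreover $|g_i-g'_i|=\ell-\tau+2\varepsilon>2\Delta$. By Lemma 2, the sets $A=X_j(y+V)$ and $B=X_j(y+V+\ell e_i)$ are disjoint for at least $2s+1$ nodes $j$.

For any nonempty finite sets, $\log|A\cup B|\ge\frac12(\log|A|+\log|B|)$. For disjoint sets, the AM–GM inequality adds 1 to the right side. Summing over $j$, taking expectations and using translation invariance proves (2).

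Next, choose an integer $J\ge1$ with $\lambda J$ an integer. Put $h=\ell/J$ and $V_t=V+\{0,h,\dots,th\}e_i$. For $1\le t<J$, let $A=X_j(y+V_t)$ and $B=X_j(y+he_i+V_t)$. Then

$$A\cup B=X_j(y+V_{t+1}),\qquad A\cap B\supseteq X_j(y+he_i+V_{t-1}).$$

Since $|A\cup B|\,|A\cap B|\le|A|\,|B|$, we obtain $f(V_{t+1})+f(V_{t-1})\le2f(V_t)$. So $f(V_t)$ is concave in $t$, and

$$f(V_{\lambda J})-f(V)\ge\lambda\big(f(V_J)-f(V)\big).$$

As $V_J\supseteq V\cup(V+\ell e_i)$, inequality (2) proves the lemma with $V'=V_{\lambda J}$. ∎

*Growing the box.* Suppose $\varepsilon>0$. Take $\delta'>\delta$ with $u'=\varepsilon/\delta'$ rational, and write $1+u'=2^T(1+\lambda)$ as in the definition of $\psi$. Put

$$\tau_t=2\delta'(2^t-1),\qquad \ell_t=\tau_t+2\delta'.$$

Then $\tau_t+\ell_t=\tau_{t+1}$ and $\tau_T+\lambda\ell_T=2\varepsilon$.

Start from $V=\{0\}$. In round $t=0,\dots,T$, apply Lemma 10 once to each coordinate, with $\tau=\tau_t$ and $\ell=\ell_t$. Use the fraction $1$ when $t<T$ and the fraction $\lambda$ when $t=T$. The set stays inside $[0,2\varepsilon]^d$. Since $\sum_{t<T}\ell_t+\lambda\ell_T=2\varepsilon$, the final set satisfies

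$$f(V)\ge d(2s+1)\big(\psi(u')-4\varepsilon\big). \tag{3}$$

If $\varepsilon=0$, then (3) holds with $V=\{0\}$ and $u'=0$.

*Counting messages.* Put $g(y)=\phi(y+\varepsilon\mathbf 1)$. Then $X_j(y+V)\subseteq N_j(g(y))$.

Fix a set $S$ of $k$ nodes and messages $(\mu_j)_{j\in S}$. By Lemma 2, the vectors $g$ with $\mu_j\in N_j(g)$ for all $j\in S$ lie in a cube of side $2\Delta$. So the probability that $\mu_j\in X_j(y+V)$ for all $j\in S$ is at most $(2\Delta)^d$. Summing over all message tuples gives

$$\mathbb E\prod_{j\in S}|X_j(y+V)|\le2^{km}(2\Delta)^d. \tag{4}$$

Apply Jensen's inequality and average over $S$. This gives $\frac kr f(V)\le km+d\log(2\Delta)$. Substitute (3), divide by $kd$, and let $\delta'\downarrow\delta$. ∎

**Randomized encoders.** Let the scheme depend on a random seed, as in dithered quantization. Call $g$ *safe* for a seed if the output is within $\Delta$ of $g$ for all replicas and attacks. Suppose each $g$ is safe with probability at least $1-\gamma$. Then

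$$\frac md\ge\frac{1-\gamma}k\log\frac1{2\Delta}+\theta\big((1-2\gamma)\psi(u)-4\varepsilon\big)-\frac1{kd}.$$

To prove this, include the seed in the expectation defining $f$. Lemma 2 holds for pairs of safe vectors, so $1-2\ell$ becomes $1-2\ell-2\gamma$ in Lemma 10.

For a fixed seed, let $\beta$ be the probability that $g(y)$ is safe. Inequality (4) holds with the expectation restricted to that event, and the product never exceeds $2^{km}$. By Jensen's inequality on that event, the expected logarithm of the product is at most $km+\beta d\log(2\Delta)+\beta\log(1/\beta)$. The last term is at most 1, and $\beta$ has mean at least $1-\gamma$. Averaging over the seed and over $S$ gives the bound.

### A.5 Proof of Theorem 5

We use three classical facts.

- *Poincaré–Miranda* [18]. Let $\Psi$ be a continuous map from a $d$-dimensional cube to $\mathbb R^d$. If each $\Psi_i$ is nonpositive on the lower $i$th face and nonnegative on the upper one, then $\Psi$ has a zero.
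- *Bounded differences* [19, Chapter 3]. If a function of $n$ independent variables changes by at most 1 when one variable changes, then its variance is at most $n/4$.
- *Shearer's inequality* [20]. For a finite set $\mathcal T$ of $n$-tuples, the sizes of its projections onto the $k$-subsets of positions have geometric mean at least $|\mathcal T|^{k/n}$.

Put $\kappa=n-k+1$ and $N(g)=\prod_{j\le n}N_j(g)$. By Lemma 2, if $\|g-g'\|>2\Delta$, then every tuple in $N(g)$ is at Hamming distance at least $\kappa$ from every tuple in $N(g')$.

**Lemma 11.** Let $B\subset[0,1]^d$ be an axis-parallel cube of side $3\Delta$, and let $\mathcal T(B)=\bigcup_{g\in B}N(g)$. Then

$$|\mathcal T(B)|\ge\Big(\frac{\kappa}{2.1\sqrt n}\Big)^d .$$

*Proof.* Let $Z_i$ be the union of the sets $N(g)$ over the lower $i$th face of $B$. For a tuple $\mu$, let $F_i(\mu)$ be the smaller of $\kappa$ and the Hamming distance from $\mu$ to $Z_i$. On $N(g)$, the function $F_i$ equals $0$ if $g$ is on the lower $i$th face, and equals $\kappa$ if $g$ is on the upper one. Changing one message changes $F_i$ by at most 1.

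For $g\in B$, let the nodes choose messages independently, with node $j$ choosing $\mu_j$ with probability proportional to

$$\max\{0,\ \varepsilon-\operatorname{dist}(g,E_j^{-1}(\mu_j))\}.$$

Here distance is in the maximum norm, and unused messages have weight zero. These weights are continuous in $g$, and the message $E_j(g)$ has weight $\varepsilon>0$. So the distribution is well defined, continuous in $g$, and supported on $N(g)$.

Let $\Phi(g)$ be the mean of $F=(F_1,\dots,F_d)$ under this distribution. For any $z\in[0,\kappa]^d$, Poincaré–Miranda applied to $\Phi-z$ gives a point $g$ with $\Phi(g)=z$. At that point, $\mathbb E\|F-z\|_2^2\le nd/4$. Hence some $\mu\in\mathcal T(B)$ has $\|F(\mu)-z\|_2\le\sqrt{nd}/2$.

Thus $|\mathcal T(B)|$ Euclidean balls of radius $R=\sqrt{nd}/2$ cover $[0,\kappa]^d$. Each has volume at most

$$(2\pi eR^2/d)^{d/2}=(\pi en/2)^{d/2}\le(2.1\sqrt n)^d .$$

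Comparing volumes proves the lemma. ∎

Place cubes of side $3\Delta$ inside $[0,1]^d$, on a grid of spacing $6\Delta$. There are $\lfloor(1+3\Delta)/(6\Delta)\rfloor\ge1/(12\Delta)$ positions along each axis. Distinct cubes are more than $2\Delta$ apart. Therefore, for every set $S$ of $k$ positions, the projections of the sets $\mathcal T(B)$ onto $S$ are disjoint, and their sizes sum to at most $2^{km}$.

Average over $S$, and apply the AM–GM inequality, Shearer's inequality and Lemma 11. This gives

$$2^{km}\ge(12\Delta)^{-d}\Big(\frac{\kappa}{2.1\sqrt n}\Big)^{dk/n}.$$

Take logarithms, and use $n\ge k$ and $\log6+\log2.1<4$. ∎

### A.6 Proof of Lemma 6

Honest replicas differ by at most $2\varepsilon$, so their values of $q$ differ by at most $U$. At least $s+1$ witnesses are honest, so a valid $a$ exists.

For any valid $a$, one of the $s+1$ selected witnesses is honest. Its value of $q$ lies in $Lz+a+[U,2U]$ for some integer $z$. Every honest value then lies in $Lz+a+[0,3U]$. This interval contains each residue modulo $L$ exactly once, so $q=Lz+v$ for every honest witness.

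Finally, $0\le v<2L$ gives $q^{\rm hi}-z\in\{0,1\}$. Hence $-1\le z\le H$. ∎

### A.7 Proof of Theorem 7

By Lemma 6, the carry of an honest witness equals $q^{\rm hi}-z$. The code is $\mathbb F_p$-linear, and a node's symbol involves only coordinates that it witnesses. So after Step 3, every honest node contributes its symbol of one common codeword, the encoding of the values $z\bmod p$.

The code has distance $2s+1$, so Step 4 finds this codeword. It recovers the integers $z$ because $p\ge H+2$.

The median of $2s+1$ lifts, at most $s$ of them adversarial, lies between two honest lifts. For each honest witness, $2\delta(q+\frac12)$ is within $\delta$ of its replica, and so within $\Delta$ of the true coordinate. The output lies between two such values, so it is also within $\Delta$.

Over $r$ stripes, which contain $rke$ coordinates, each node sends $re$ elements of $\mathbb F_p$ and $(2s+1)ke$ residues. Packing them into one integer gives the stated limiting rate.

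Since $\delta L\ge\Delta$ and $1/(2\Delta)\ge4$, we have $p\le2H+4\le3/(2\Delta)$. Also $L\le4(1+u)$ and $1/k\le\theta$. These three facts give the stated inequality. ∎

### A.8 Proof of Theorem 8

Let $M$ be an integer with $4\le M\le2/u$. Put $Q=1/(2\delta)$ and $h=2\delta/M$, so that $h\ge\varepsilon$. We prove that

$$\rho(\varepsilon,\delta)\le\frac{\log Q+4\log(3M^2)}k+\frac{16\,\theta}M. \tag{5}$$

Take $d=rd'$, and split the coordinates into $r$ *shares* of size $d'$, indexed by $\mathbb Z_r$. Only vectors $g\in[-\varepsilon,1+\varepsilon]^d$ have replicas, so we consider only these.

*Labels.* For a share $x$, let $\nu(x)=\lfloor x/h\rfloor\in\mathbb Z^{d'}$. A shift $\sigma\in\{0,\dots,M-1\}^{d'}$ *suits* $x$ if no coordinate of $\nu(x)+\sigma$ is congruent to $0$ or $-1$ modulo $M$.

A random shift suits $x$ with probability $(1-2/M)^{d'}$. There are $M^{d'}$ classes of $\nu(x)$ modulo $M$. By a union bound, there is a list $\sigma_1,\dots,\sigma_K$ containing a suitable shift for every $x$, where

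$$K=\big\lfloor(1-2/M)^{-d'}d'\ln M\big\rfloor+1,\qquad \log K\le 4d'/M+o(d').$$

Define $z_c(x)=\lfloor(\nu(x)+\sigma_c)/M\rfloor$. The *label* of $x$ is $(c,z_c(x))$, where $c$ is the first index whose shift suits $x$.

Suppose $x$ is a replica of the share $g^i$. Then $\|\nu(x)-\nu(g^i)\|\le1$, so a suitable shift gives $z_c(x)=z_c(g^i)$. Every honest label therefore belongs to the $K$-element set

$$\Lambda(g^i)=\{(c,z_c(g^i)):1\le c\le K\}.$$

Call share $i$ *far* for a pair $g,g'$ if $\|g^i-g'^i\|\ge2\delta$. In that case $\Lambda(g^i)$ and $\Lambda(g'^i)$ are disjoint.

*Encoders.* Put $w=\min\{r,4s+1\}$. Node $j$ *sees* the shares $j,\dots,j+w-1$. Choose a prime $p\in[Y,2Y]$, where

$$Y=2\cdot4^r\,\big(Q(3M^2)^4\big)^{d/k}K^{2w}.$$

Draw vectors $a_{j,i}\in\mathbb F_p^{d'}$ and scalars $b_{j,i,c}\in\mathbb F_p$ uniformly and independently. If the labels of node $j$ are $(c_i,z^i)$, it sends

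$$\sum_{i=j}^{j+w-1}\big(\langle a_{j,i},z^i\rangle+b_{j,i,c_i}\big)\bmod p .$$

Say that node $j$ *confuses* $g$ and $g'$ if some labels from the sets $\Lambda(g^i)$ and some labels from the sets $\Lambda(g'^i)$ give it the same message.

For equal $c$, the entries of $z_c(g^i)-z_c(g'^i)$ have absolute value at most $Q+2<p$. Hence two distinct label tuples collide with probability $1/p$. A node that sees a far share therefore confuses $g$ and $g'$ with probability at most $K^{2w}/p$, independently of the other nodes.

*Union bound.* We show that, for some choice of the coefficients, no pair with a far share is confused by $k$ nodes.

Let $I\ne\emptyset$ be the set of far shares. Let $\Gamma$ be the set of nodes that see a share in $I$, and let $I'$ be the set of shares seen by $\Gamma$. If $k$ nodes confuse the pair, then at least $t=|\Gamma|-2s\ge1$ of them lie in $\Gamma$. We claim that

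$$|I|\le tr/k,\qquad |I'|\le4tr/k. \tag{6}$$

If $\Gamma=\mathbb Z_r$, then $t=k$ and (6) is immediate. Otherwise $w=4s+1$, and the maximal arcs of $\Gamma$ have length at least $w$. This gives $|\Gamma|\ge|I|+4s$ and $|I'|\le2|\Gamma|$. So $t\ge|I|$ and $t\ge|\Gamma|/2$, which proves (6).

Whether a node of $\Gamma$ confuses the pair depends only on $\nu(g)\bmod M$ and $\nu(g')-\nu(g)$ on the shares in $I'$. Indeed, a common translation by a vector in $M\mathbb Z^{d'}$ adds the same amount to both messages.

An entry of $\nu(g')-\nu(g)$ takes at most $2M+1\le3M$ values on a share that is not far. On a far share it takes at most $2QM+7\le3QM$ values. For fixed $I$, the number of cases is therefore at most

$$Q^{d'|I|}(3M^2)^{d'|I'|}\le\big(Q(3M^2)^4\big)^{td/k}.$$

There are at most $4^r$ choices of $I$ together with $t$ nodes of $\Gamma$. Each choice contributes failure probability at most

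$$\Big[\big(Q(3M^2)^4\big)^{d/k}K^{2w}/p\Big]^t\le\frac1{2\cdot4^r}.$$

The total is at most $1/2$, so good coefficients exist. Fix them.

*Decoder and rate.* Consider all vectors $g$ consistent with at least $r-s$ of the received messages. The true vector is one of them. Any two are confused by at least $k$ nodes, so they differ by less than $2\delta$. The decoder outputs the midpoint of their range in each coordinate, with error at most $\delta$.

The message length is $\lceil\log p\rceil$. Letting $d'\to\infty$ and using $w/r\le2\theta$ gives (5).

Finally, choose $M=\min\{\lfloor2/u\rfloor,\lceil4\theta k\rceil\}$, which is at least 4. Then $\theta/M\le\theta u+1/(4k)$ and $\log M=O(\log(2\theta k))$. Also $\log Q\le\log\frac1{2\Delta}+1$. Substituting these in (5) proves the theorem. ∎

### A.9 Proof of Corollary 9

(i) Combine Theorems 4 and 7, using $\psi(u)-4\varepsilon\ge\log(1+u)-0.59$.

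(ii) We can write

$$\rho_0=\theta\log\frac1{2\delta}-\Big(\theta-\frac1k\Big)\log\frac1{2\Delta}.$$

Replacing $\delta$ by $\delta/P$ therefore increases $\rho_0$ by at most $\theta\log P$. Apply Lemma 1 and (i).

(iii) The upper bound follows from Theorem 8 when $u\le1/2$, and from Theorem 7 otherwise.

For the lower bound, note that $4\varepsilon\le\frac12\min\{u,1\}\le\psi(u)/2$. Theorem 4 then gives

$$\xi\ge\tfrac12\theta\ln(1+u)\ge0 .$$

Next apply Theorem 5 with $n=\min\{r,2k\}$. If $n=2k$, then $(n-k+1)/\sqrt n\ge\sqrt{k/2}$. If $n=r$, this ratio is $(2s+1)/\sqrt r\ge k^{1/6}$. In both cases

$$\xi\ge\frac{\log k}{12k}-\frac5k .$$

Since $\xi\ge0$, we get $(\log k)/(12k)\le5(\xi+1/k)$. Together with the first bound, this proves the claim. ∎

## B Potential Limitations

The noise is worst-case and is measured coordinatewise. Independent random noise or an average error criterion may allow lower rates. Theorem 5 concerns deterministic encoders with no failure probability, and its constants make it informative only for large $k$.

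The scheme of Theorem 8 is not explicit, and we give no efficient decoder for it. When $s$ is of order $\sqrt r$ or smaller, we do not know whether its term $\log(2\theta k)/k$ is necessary.

For a whole cluster, our upper bound assumes that $r$ divides $P$, as in [1], and leaves an additive gap of $\theta(5+\log P)$ bits per coordinate. We have not run training experiments.
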